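# One direction is not enough: Optimal localization of a given third-moment change and the cost of not knowing it

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo et al. (2026) locate a change in the moments of a $D$-dimensional sub-Gaussian time series by projecting on one direction. Their error is of order $\kappa^{-2}$, where $\kappa$ is the operator norm of the moment jump, and a rank-one example shows that this rate is minimax. We ask for the best error for each individual jump, and find it for moments through order three. It is $\lambda^{-2}$, where $\lambda$ is a norm that maximizes over subspaces instead of directions. For typical jumps, $\lambda^2$ exceeds $\kappa^2$ by a factor of order $D$. A polynomial-time procedure attains this error for multiple changes under temporal dependence, with no eigengap condition. We also determine the cost of not knowing the jump. For one change between independent segments of length at least $\Delta\ge D^4$, the minimax error is $\lambda^{-2}+D^7\Delta^{-5}\lambda^{-12}$ up to constants, once $\Delta\lambda^2\gtrsim D^{7/6}$. Below this threshold the error is at least of order $\Delta$. The rate for a known jump is attainable exactly when $\Delta\lambda^2\gtrsim D^{7/5}$.

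## 1 Introduction

A multivariate system can change through the interactions of its components while its means and covariances stay fixed. Such a change may involve a single combination of coordinates, or it may be spread over many. A worst-case rate treats both cases alike, although the second can be much easier to locate.

We use the model of Luo et al. (2026) at order three. Observe $X_1,\dots,X_n\in\mathbb R^D$, and put
$$d=D+1,\qquad Y_t=(1,X_t^\top)^\top,\qquad \mathcal M_t=\mathbb E Y_t^{\otimes3}.$$
The tensor $\mathcal M_t$ lists all moments of $X_t$ of orders one to three. It changes only at $0<\eta_1<\dots<\eta_K<n$, with jumps
$$\Theta_k=\mathcal M_{\eta_k}-\mathcal M_{\eta_k+1},\qquad \kappa_k=\|\Theta_k\|_{\rm op}>0 .$$
Let $\eta_0=0$, $\eta_{K+1}=n$ and $\Delta=\min_k(\eta_{k+1}-\eta_k)$.

**Assumption 1.** There are fixed $\sigma\ge1$, $b_0,b_1>0$ and $\gamma\in[1,\infty]$ for which the following hold.

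**(A) Tails.** $\|u^\top X_t\|_{L^q}\le\sigma\sqrt q$ for all $t$, all unit vectors $u$ and all $q\ge1$.

**(B) Mixing.** The $\alpha$-mixing coefficients satisfy $\alpha(\ell)\le b_0\exp(-b_1\ell^\gamma)$. The value $\gamma=\infty$ means independence.

Luo et al. obtain $|\hat\eta_k-\eta_k|=O_{\mathbb P}(\kappa_k^{-2})$ and exhibit one jump for which no estimator does better. We ask two questions. What accuracy does a given jump $\Theta$ allow, when Assumption 1 is all that is known about the laws? How much data is needed to reach that accuracy when $\Theta$ is unknown?

Both answers use the following norm. For a subspace $V\subseteq\mathbb R^d$ with orthogonal projection $P_V$, let $\Pi_V=P_V\otimes P_V\otimes I$ project the first two indices of a tensor on $V$. Define
$$\|T\|_\diamond=\max_{V\ne\{0\}}\frac{\|\Pi_VT\|_{\rm F}}{\sqrt{\dim V}},\qquad \lambda_k=\|\Theta_k\|_\diamond .\tag{1}$$
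Restricting the maximum to lines gives $\kappa_k$.

### 1.1 Related literature

Wang, Yu and Rinaldo (2021) established the rate $\kappa^{-2}$ for covariance changes. Luo et al. (2026) extended it to every fixed order under mixing, and theirs is the best localization bound we know for the present model. Their procedure maximizes a cubic form over the sphere, which is NP-hard in general (Hillar and Lim, 2013), and their analysis requires a well-separated maximizer. Tang, Han and Zhang (2026) study estimation and testing of moment and cumulant tensors, also in operator norm. For Gaussian mean changes, localization is known to deteriorate when the jump has to be learned in many channels (Korostelev and Lepski, 2008).

Our variance bounds rest on the convex comparison theorem of van Handel (2025) and the martingale coupling of Hua, Song and Tudose (2026). The idea of applying this coupling to polynomials is due to Chen and Sanz-Alonso (2026). Their bound corresponds to the case $V=\mathbb R^d$ of Proposition 1(c), and Lemma D.3 is a variant of their expansion.

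We also borrow the relaxation and rounding scheme for densest subgraphs (Charikar, 2000), and the proof by Haagerup and Musat (2007) of the Khintchine inequality of Lust-Piquard and Pisier (1991). The ridge statistic in Section 3 is a regularized kernel discriminant (Harchaoui, Bach and Moulines, 2008). The lower bound there uses the second moment method, as in spiked tensor models (Perry, Wein and Bandeira, 2020).

### 1.2 Contributions

1. **The rate for each jump.** For every small jump $\Theta$, the optimal error is of order $\|\Theta\|_\diamond^{-2}$, with constants free of $D$ (Theorem 2). It can be smaller than $\kappa^{-2}$ by a factor of order $D$, and typically is.

2. **A polynomial-time procedure.** This rate is attained for multiple changes under mixing (Theorem 1). No eigengap is needed. The signal conditions follow from those of Luo et al., up to one logarithmic factor in a spacing condition.

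3. **The cost of an unknown jump.** We find the minimax error over all jumps of size at least $\lambda$, with no logarithmic loss (Theorem 3). It has transitions at $\Delta\lambda^2\asymp D^{7/6}$ and $\Delta\lambda^2\asymp D^{7/5}$.

We do not treat moments of order four or more.

### 1.3 Notation

**Tensors.** We write $|\cdot|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The operator norm $\|T\|_{\rm op}$ is the maximum of $T(u,v,w)=\langle T,u\otimes v\otimes w\rangle$ over unit vectors. The matrix $T_l=(T_{ijl})_{ij}$ is the $l$th slice of $T$, and $\operatorname{sym}T$ averages $T$ over index permutations. For an interval $I$, $\overline{\mathcal M}_I$ is the average of $Y_t^{\otimes3}$ over $I$.

**Constants.** Positive constants $c,C$ may change from line to line. They depend only on $\sigma$ and the mixing parameters, as do the constants implicit in $\asymp$ and $\gtrsim$.

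## 2 Change-point localization

We first record the properties of the norm (1). We then use it to find rough locations and to refine them, and show that the resulting rate cannot be improved for any small jump.

### 2.1 The subspace norm

**Proposition 1.** *Let $T$ be a symmetric tensor.*

*(a) $\|T\|_{\rm op}\le\|T\|_\diamond\le\sqrt d\,\|T\|_{\rm op}$.*

*(b) A subspace $V(T)$ whose ratio in (1) is at least $\|T\|_\diamond/2$ can be computed in polynomial time. We denote this ratio by $[T]$.*

*(c) Under Assumption 1(A), if $A=\Pi_VA$ and $q\ge2$, then*
$$\|\langle A,Y_t^{\otimes3}\rangle\|_{L^q}\le Cq^{3/2}\sqrt{\dim V}\,\|A\|_{\rm F}.$$

**Remark 1 (Size of the gain).** Write $\kappa=\|\Theta\|_{\rm op}$ and $\lambda=\|\Theta\|_\diamond$.

- If only first and second moments move, then $\lambda\asymp\kappa$. Indeed, $\Pi_V$ projects at least one index of every copy of the second-moment jump inside $\Theta$.
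- If the third moments move by independent amounts $\pm t$, then $\lambda\ge tD$. A net argument gives $\kappa\le Ct\sqrt D$ with high probability, so $\lambda^2\asymp D\kappa^2$.
- Let $X_t$ list the edge weights of a network on $v$ nodes, and let the expected product around each triangle move by $t$. Then $\Theta(u,u,u)=t\operatorname{tr}U^3$, where $U$ is the symmetric matrix with edge entries taken from $u$. Hence $\kappa^2\le8t^2$, while $\lambda^2\ge\|\Theta\|_{\rm F}^2/D=2(v-2)t^2$.

### 2.2 Preliminary detection

For a sufficiently large constant $c_*$, let
$$\epsilon(\ell)=c_*\sqrt D\left\{\sqrt{\frac{D+\log n}{\ell}}+\frac{(D+\log n)^{3/2+1/\gamma}}{\ell}\right\}.$$
The following algorithm uses the narrowest-over-threshold rule of Baranowski, Chen and Fryzlewicz (2019).

**Algorithm 1.**

1. Call an interval $(t-\ell,t+\ell]\subseteq(0,n]$, with $\ell$ a power of two, *active* if $[\overline{\mathcal M}_{(t-\ell,t]}-\overline{\mathcal M}_{(t,t+\ell]}]>2\epsilon(\ell)$.
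2. While active intervals remain, take a shortest one, record its center, and discard every active interval that meets it.
3. Return the recorded points $\tilde\eta_1<\dots<\tilde\eta_{\tilde K}$.

### 2.3 Local refinement

Put $\tilde\eta_0=0$ and $\tilde\eta_{\tilde K+1}=n$. For each $k$, let $\ell$ be the largest power of two not exceeding $\min(\tilde\eta_k-\tilde\eta_{k-1},\tilde\eta_{k+1}-\tilde\eta_k)/16$. Let $t_0$ be a multiple of $\ell$ nearest to $\tilde\eta_k$.

Let $\widehat{\mathcal M}_L$ and $\widehat{\mathcal M}_R$ be the empirical tensors on $(t_0-7\ell,t_0-6\ell]$ and $(t_0+6\ell,t_0+7\ell]$, with entries rounded to multiples of $n^{-2}$. With $\widehat\Theta=\widehat{\mathcal M}_L-\widehat{\mathcal M}_R$ and $V=V(\widehat\Theta)$, set
$$A=\frac{\Pi_V\widehat\Theta}{\sqrt{\dim V}\,\|\Pi_V\widehat\Theta\|_{\rm F}},\qquad z_t=\Big\langle A,\;Y_t^{\otimes3}-\tfrac12(\widehat{\mathcal M}_L+\widehat{\mathcal M}_R)\Big\rangle .\tag{2}$$
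The estimate $\hat\eta_k$ is a maximizer of $\sum_{t_0-4\ell<i\le t}z_i$ over $|t-t_0|\le4\ell$. If one of these steps is undefined, take $\hat\eta_k=\tilde\eta_k$.

**Assumption 2.** With $\lambda_{\min}=\min_k\lambda_k$ and $C_{\rm I}$ sufficiently large depending on $c_*$,
$$\Delta\lambda_{\min}^2\ge C_{\rm I}D(D+\log n),\qquad \Delta\lambda_{\min}\ge C_{\rm I}\sqrt D\,(D+\log n)^{3/2+1/\gamma},$$
and $\Delta\ge C_{\rm I}(D^3\log n)^{1/\gamma}$.

Since $\lambda_k\ge\kappa_k$, the first two conditions follow from Assumption 3 of Luo et al. Proposition 1(c) gives $\lambda_k\le C$, so the second condition implies the third up to a logarithmic factor.

**Theorem 1.** *Under Assumptions 1 and 2, the procedure runs in polynomial time and, for every $x>0$,*
$$\mathbb P\Big(\tilde K=K\ \text{ and }\ \max_k\lambda_k^2|\hat\eta_k-\eta_k|\le x\Big)\ge1-2n^{-5}-CK/x .$$

For comparison, the estimator of Luo et al. has error of exact order $\kappa_k^{-2}$ whenever their Theorem 5 applies.

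### 2.4 Minimax lower bound for a given jump

From here on, $\Delta\le n/4$ is a given positive integer. Let $\mathcal P(\Theta)$ be the class of laws of independent observations that satisfy Assumption 1(A) and have the following form. The observations have law $F_L$ up to a time $\eta\in[\Delta,n-\Delta]$ and law $F_R$ afterwards, and the moment jump is exactly $\Theta$.

For a class $\mathcal P$, let $\mathfrak R(\mathcal P)$ be the infimum of all $h$ for which some estimator satisfies
$$\sup_{P\in\mathcal P}P(|\check\eta-\eta|>h)\le1/4 .$$

**Theorem 2.** *There are constants $c_0,c,C>0$ with the following property. Let $\Theta$ be any symmetric tensor with $\Theta_{111}=0$ and $0<\lambda=\|\Theta\|_\diamond\le c_0$. Then $\mathcal P(\Theta)$ is nonempty and*
$$\mathfrak R(\mathcal P(\Theta))\ge c\min\{\Delta,\lambda^{-2}\}.$$
*If $\Delta\lambda^2\ge C$, then $\mathfrak R(\mathcal P(\Theta))\le C\lambda^{-2}$.*

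Every jump has $\Theta_{111}=0$, because the first coordinate of $Y_t$ is constant. The lower bound applies to estimators that know $\Theta$.

## 3 The cost of an unknown jump

When $\Theta$ is known, $\Delta\lambda^2\gtrsim1$ is enough to reach the error $\lambda^{-2}$. Theorem 1 needs roughly $\Delta\lambda^2\gtrsim D^2$. We now find the exact requirement.

### 3.1 The minimax rate

Let $\mathcal P_\lambda$ be the union of the classes $\mathcal P(\Theta)$ with $\|\Theta\|_\diamond\ge\lambda$, and define
$$\rho=\frac1{\lambda^2}\left\{1+\frac{D^7}{(\Delta\lambda^2)^5}\right\}.$$

**Theorem 3.** *There are constants $c_0,c,C,C_1>0$ such that the following hold whenever $0<\lambda\le c_0$ and $D^4\le\Delta\le n/4$.*

*(a) $\mathfrak R(\mathcal P_\lambda)\ge c\min\{\Delta,\rho\}$.*

*(b) If $\Delta\lambda^2\ge C_1D^{7/6}$, then $\mathfrak R(\mathcal P_\lambda)\le C\rho$.*

Under the condition in (b) we have $\rho\le C\Delta$, so the bounds match. They give three regimes.

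| Signal strength | Order of the minimax error |
|---|---|
| $\Delta\lambda^2\lesssim D^{7/6}$ | at least $\Delta$ |
| $D^{7/6}\lesssim\Delta\lambda^2\lesssim D^{7/5}$ | $D^7\Delta^{-5}\lambda^{-12}$ |
| $\Delta\lambda^2\gtrsim D^{7/5}$ | $\lambda^{-2}$ |

**Remark 2 (Origin of the exponents).** Suppose that the maximum in (1) is attained in dimension $m$. A search finds an adequate subspace once $\Delta\lambda^2\gtrsim D\sqrt m$. Larger subspaces are harder to find, but they force $\|\Theta\|_{\rm F}^2\ge m\lambda^2$. A statistic that ignores the subspace then has error $\lambda^{-2}+D^3/(\Delta m^2\lambda^4)$. The worst dimension is $m\asymp(\Delta\lambda^2/D)^2$, which gives $\rho$.

### 3.2 An optimal estimator

For a small constant $c_1$, set
$$N=\lfloor\Delta/5\rfloor,\qquad s=N\lambda^2,\qquad \tau=\min\{d,\lfloor(c_1s/d)^2\rfloor\}.$$
Split the first $4N$ observations into four blocks of length $N$, and do the same with the last $4N$. Let $\widehat\Theta_j$ be the empirical tensor of the $j$th initial block minus that of the $j$th final block. From the first pair of blocks, define a positive semidefinite operator $\widehat\Gamma$ on tensors by
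$$\langle A,\widehat\Gamma A\rangle=\frac1N\sum_t\langle A,Y_t^{\otimes3}\rangle^2 .$$
Then compute
$$\widehat V\in\operatorname*{arg\,max}_{1\le\dim V\le\tau}\frac{\langle\widehat\Theta_2,\Pi_V\widehat\Theta_1\rangle}{\dim V},\qquad 
\mathcal K=\frac{\Pi_{\widehat V}}{\dim\widehat V}+(\widehat\Gamma+\tau I)^{-1},\qquad A=\mathcal K\widehat\Theta_3 .\tag{3}$$
The two terms of $\mathcal K$ handle small and large subspaces, respectively.

Let $\hat\mu$ be the average of $\langle A,Y_t^{\otimes3}\rangle$ over the fourth pair of blocks. The estimate $\hat\eta$ maximizes $\sum_{4N<i\le t}(\langle A,Y_i^{\otimes3}\rangle-\hat\mu)$ over $4N\le t\le n-4N$.

This estimator uses $\Delta$ and $\lambda$, and we do not claim that it runs in polynomial time. We also do not know whether the restriction $\Delta\ge D^4$ can be removed.

## A Proofs for Sections 2.1–2.3

The cited inequalities (F1)–(F6) and Lemmas D.1–D.4 are in Appendix D, which also contains the proof of Proposition 1(c).

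*Proof of Proposition 1(a) and (b).* If $v_1,\dots,v_m$ is an orthonormal basis of $V$, then
$$\|\Pi_VT\|_{\rm F}^2=\sum_{i,j\le m}|T(v_i,v_j,\cdot)|^2\le m^2\|T\|_{\rm op}^2 .\tag{4}$$
This gives the upper bound in (a). For symmetric $T$, Banach's identity gives $\|T\|_{\rm op}=\max_{|u|=1}|T(u,u,u)|$, so lines give the lower bound.

Let $B\succeq0$ have trace one and eigenvalues $b_i$, and write $T$ in an eigenbasis of $B$. Let $V_x$ be spanned by the eigenvectors with $b_i>x$. Since $\int_0^\infty\dim V_x\,dx=1$,
$$\sum_{i,j,l}\min(b_i,b_j)T_{ijl}^2=\int_0^\infty\|\Pi_{V_x}T\|_{\rm F}^2\,dx\le\max_{V_x\neq\{0\}}\frac{\|\Pi_{V_x}T\|_{\rm F}^2}{\dim V_x}\le\|T\|_\diamond^2 .\tag{5}$$
With $0/0=0$, define
$$\phi(B)=\min_{L_l+R_l=T_l}\sum_l\operatorname{tr}(L_l^\top BL_l+R_lBR_l^\top)=\sum_{i,j,l}\frac{b_ib_j}{b_i+b_j}T_{ijl}^2 .$$
The first expression shows that $\phi$ is concave, and the second allows us to evaluate it. Its maximum lies between $\|T\|_{\rm F}^2/(2d)$ and $\|T\|_{\rm F}^2$. The ellipsoid method therefore finds $B$ with $\phi(B)\ge\frac12\max\phi$ in polynomial time.

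Evaluating $\phi$ at $P_V/\dim V$ shows that $\max\phi\ge\|T\|_\diamond^2/2$. Also, $\phi(B)$ is at most the left side of (5). Hence the best of the at most $d$ subspaces $V_x$ has ratio at least $\|T\|_\diamond/2$. ∎

*Proof of Theorem 1.* The running time follows from Proposition 1(b).

**Step 1: Uniform control.** By (F1) and Proposition 1(a), there is an event $\mathcal E$ of probability at least $1-n^{-5}$ on which
$$\|\overline{\mathcal M}_I-\mathbb E\overline{\mathcal M}_I\|_\diamond\le\epsilon(|I|)\quad\text{for every interval }I.$$
Assumption 2 gives $\epsilon(\Delta/40)\le\lambda_{\min}/40$. Since $\lambda_k\le C$, it also gives $\Delta\ge\max(40,D)$.

**Step 2: Preliminary locations.** Work on $\mathcal E$. Say that an interval *straddles* $\eta_k$ if it contains both $\eta_k$ and $\eta_k+1$. Every active interval straddles a change.

Let $\ell_0\in(\Delta/32,\Delta/16]$ be a power of two and put $I_k=(\eta_k-\ell_0,\eta_k+\ell_0]$. Its statistic is at least $(\lambda_k-2\epsilon(\ell_0))/2>2\epsilon(\ell_0)$, so it is active.

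Suppose inductively that $I_k$ is active for every unmatched $k$, and that no active interval straddles a matched change. The next selected interval straddles an unmatched $\eta_k$ and has length at most $2\ell_0$. Match its center to $\eta_k$. This interval meets every interval that straddles $\eta_k$, and it meets no $I_j$ with $j\ne k$. The induction hypothesis is thus preserved. It follows that $\tilde K=K$ and $|\tilde\eta_k-\eta_k|\le\Delta/16$ for all $k$.

**Step 3: The refinement windows.** Fix $k$, and let $\delta_k\ge\Delta$ be the length of the shorter segment adjacent to $\eta_k$. By Step 2,
$$7\delta_k/256<\ell\le9\delta_k/128,\qquad |t_0-\eta_k|<3\ell .$$
Thus $(\ell,t_0)$ belongs to a deterministic set of at most 12 pairs. For each such pair, the two fitting intervals lie in the segments adjacent to $\eta_k$. Both are at distance at least $2\ell\ge\Delta/20$ from the search window.

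Rounding changes a tensor by at most $d^{3/2}n^{-2}\le\epsilon(\ell)$ in Frobenius norm. So on $\mathcal E$ the fitted tensors $(a,b)=(\widehat{\mathcal M}_L,\widehat{\mathcal M}_R)$ satisfy
$$\|a-\mathcal M_{\eta_k}\|_\diamond\le\lambda_k/20,\qquad \|b-\mathcal M_{\eta_k+1}\|_\diamond\le\lambda_k/20 .\tag{6}$$
At most $\exp(Cd^3\log n)$ pairs of rounded tensors satisfy (6).

**Step 4: Decoupling.** Fix one of the pairs $(\ell,t_0)$ and a deterministic pair $(a,b)$ satisfying (6). Form $A$ and $z_t$ from $(a,b)$ as in (2). Then $|\langle A,T\rangle|\le\|T\|_\diamond$ for every $T$, and $\langle A,a-b\rangle=[a-b]\ge0.45\lambda_k$.

Hence, within the window, $\mathbb Ez_t\ge\lambda_k/6$ for $t\le\eta_k$ and $\mathbb Ez_t\le-\lambda_k/6$ for $t>\eta_k$. Proposition 1(c) gives $\|z_t-\mathbb Ez_t\|_{L^8}\le C$. Let $B_{a,b}$ be the event that this scan has error greater than $x/\lambda_k^2$. By (F2) and Lemma D.1, $\mathbb P(B_{a,b})\le C/x$.

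The event $B_{a,b}$ depends only on the search window. Two applications of the mixing bound give
$$\mathbb P(\widehat{\mathcal M}_L=a,\ B_{a,b},\ \widehat{\mathcal M}_R=b)\le\frac Cx\,\mathbb P(\widehat{\mathcal M}_L=a)\,\mathbb P(\widehat{\mathcal M}_R=b)+2\alpha(2\ell).$$
Sum over $(a,b)$, over $(\ell,t_0)$ and over $k$. The first terms total at most $CK/x$. By the last condition of Assumption 2, the mixing terms total at most $n^{-5}$. ∎

## B Proof for Section 2.4

*Proof of Theorem 2.* Let $\mathcal C$ be the set of tensors $\mathbb E[gY^{\otimes3}]$, where $Y=(1,X^\top)^\top$ and the pair $(g,X)$ satisfies
$$|g|\le1,\qquad \mathbb Eg=0,\qquad \|u^\top X\|_{L^q}\le\tfrac12\sqrt q\quad\text{for all unit }u\text{ and }q\ge1 .$$
Taking mixtures shows that $\mathcal C$ is convex, and it contains zero. We show that $c_2\Theta/\lambda\in\mathcal C$ for a universal constant $c_2>0$.

The tensor $\Theta/\lambda$ is determined by a vector $\theta$, a symmetric matrix $\Xi$ and a symmetric tensor $T$ on $\mathbb R^D$, which give its moments of orders one, two and three. They satisfy $|\theta|\le1$, $\|\Xi\|_{\rm op}\le1$ and $\|T\|_\diamond\le1$.

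**Step 1: A decomposition of $T$.** We claim that $T=\operatorname{sym}S$ for a tensor $S$ with symmetric slices and $\sum_lS_l^2\preceq9I$.

The function $\operatorname{tr}(B\sum_lS_l^2)$ is convex in $S$ and linear in $B$. By the minimax theorem, it suffices to find, for each $B\succeq0$ of trace one, an admissible $S$ with $\operatorname{tr}(B\sum_lS_l^2)\le9$.

Use an eigenbasis with $b_1\le\dots\le b_D$. Let $n_{ijl}$ count the positions at which the triple $(i,j,l)$ attains its maximum. Put $S_{ijl}=3T_{ijl}/n_{ijl}$ if $l=\max(i,j,l)$, and $S_{ijl}=0$ otherwise. The slices are symmetric and $\operatorname{sym}S=T$. By (5) and the symmetry of $T$,
$$\operatorname{tr}\Big(B\sum_lS_l^2\Big)=\sum_{i,j,l}b_iS_{ijl}^2\le9\sum_{i,j,l}\min(b_i,b_l)T_{ijl}^2\le9 .$$

**Step 2: A bounded matrix function.** Let $\xi$ be uniform on $\{\pm1\}^D$. Following Haagerup and Musat (2007), we construct an odd function $U(\xi)$, with values in the symmetric matrices, such that
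$$\|U\|_{\rm op}\le6,\qquad \mathbb E[\xi_lU]=S_l\quad\text{for all }l .$$
Suppose that $\sum_lS_l^2\preceq a^2I$, and put $M=\sum_l\xi_lS_l$. Then
$$\mathbb EM^4=\sum_{l,r}(S_l^2S_r^2+S_lS_r^2S_l+S_lS_rS_lS_r)-2\sum_lS_l^4\preceq3a^4I ,$$
where the third sum is bounded by Cauchy–Schwarz.

Let $U_0$ be $M$ with its eigenvalues clipped to $[-a,a]$. Since $(|x|-a)_+\le x^2/(4a)$, we get $\mathbb E(M-U_0)^2\preceq(a/2)^2I$. By Bessel's inequality, the residuals $S_l'=S_l-\mathbb E[\xi_lU_0]$ satisfy $\sum_lS_l'^2\preceq(a/2)^2I$. Iterate this construction starting from $a=3$, and add the clipped matrices to obtain $U$.

**Step 3: Realizing the three parts.** Let $a>0$ be a small universal constant. In each construction below, exactly one of $\mathbb E[gX]$, $\mathbb E[gX^{\otimes2}]$ and $\mathbb E[gX^{\otimes3}]$ can be nonzero.

- Let $g$ be a uniform sign independent of $\xi$. Given $(g,\xi)$, draw $Z\sim N(0,6I+gU(\xi))$, and put $X=a(\xi+Z)$. Then $\mathbb E[gX^{\otimes3}]=3a^3\operatorname{sym}S=3a^3T$. The second-order term vanishes because $U$ is odd.
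- Let $g$ be a uniform sign and, given $g$, draw $X\sim N(0,a^2(I+g\Xi))$. Then $\mathbb E[gX^{\otimes2}]=a^2\Xi$.
- Let $w$ be uniform on $\{\pm1,\pm2\}$ and put $X=aw\theta$. Let $g$ be the odd function of $w$ with $g(1)=1$ and $g(2)=-1/8$. Then $\mathbb E[gX]=3a\theta/8$.

All three pairs are admissible when $a$ is small. Convexity gives $c_2\Theta/\lambda\in\mathcal C$.

**Step 4: The lower bound.** Take $(g,X)$ representing $c_2\Theta/\lambda$, and put $\delta=\lambda/(2c_2)$. Choose $c_0$ so that $\delta^2\le1/32$. Let $F_L$ and $F_R$ be the laws of $X$ under $(1+\delta g)\,d\mathbb P$ and $(1-\delta g)\,d\mathbb P$.

These densities are at most 2, so Assumption 1(A) holds. The moment jump is $\Theta$, and
$$\operatorname{KL}(F_L,F_R)\le\mathbb E\frac{(2\delta g)^2}{1-\delta g}\le8\delta^2 .$$
Apply Lemma D.2 to the locations $\Delta$ and $\Delta+h$, with $h=\min\{\Delta,\lfloor1/(32\delta^2)\rfloor\}$.

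**Step 5: The upper bound.** Form $A$ as in (2) from $\Theta$ and an exact maximizer $V$ in (1). Then $\langle A,\Theta\rangle=\lambda$, and the scores $\langle A,Y_t^{\otimes3}\rangle$ have bounded variance by Proposition 1(c).

Estimate the midpoint of the two mean scores from $\lfloor\Delta/2\rfloor$ observations at each end of the sample. When $\Delta\lambda^2\ge C$, the error is at most $\lambda/4$ with probability at least $0.9$. Subtract this estimate and apply Lemma D.1 to the remaining observations. ∎

## C Proofs for Section 3

### C.1 Proof of Theorem 3(a)

Theorem 2 gives $\mathfrak R(\mathcal P_\lambda)\ge c\min\{\Delta,\lambda^{-2}\}$. This suffices when $D\le2$, so assume $D\ge3$. For a small universal constant $c_3\le1/24$, put
$$k=\lfloor D/3\rfloor,\qquad m=\left\lceil\Big(\frac{256\,\Delta\lambda^2}{c_3k}\Big)^2\right\rceil,\qquad u=\frac{c_3}{\sqrt m},\qquad t^2=\frac u{2\Delta}.$$
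If $m>k$, then $\Delta\lambda^2\ge cD^{3/2}$. In that case $\rho\le C\lambda^{-2}$ and we are done. So assume $m\le k$.

**Step 1: The prior.** Let $O$ be a uniformly distributed $k\times m$ matrix with orthonormal columns. Independently, let $W$ be an $m\times m\times k$ array of independent uniform signs. Put
$$\theta=t\,(O\otimes O\otimes I)W .$$
Hoeffding's inequality and a net show that $\|W\|_{\rm op}\le C\sqrt k$ with probability at least $1/2$. Let $\pi$ be the law of $\theta$ conditioned on this event.

Let $F_R$ be the law of $X=\frac12(x,y,z,0)$, where $x,y,z$ are independent and uniform on $\{\pm1\}^k$. Let $F_L$ have density $1+\theta(x,y,z)$ with respect to $F_R$. Since $\Delta\ge D^4$,
$$|\theta(x,y,z)|\le Ctk^2\le C\sqrt{c_3}\le1 .$$
So $F_L$ is a probability law, and both laws satisfy Assumption 1(A).

The $(x,y,z)$ block of the jump equals $\theta/8$. Let $V$ be the sum of the two copies of the range of $O$ in the $x$ and $y$ coordinates. It has dimension $2m$, so
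$$\|\Theta\|_\diamond^2\ge\frac{t^2m^2k}{64\cdot2m}=\frac{c_3k\sqrt m}{256\,\Delta}\ge\lambda^2 .$$

**Step 2: The overlap.** Let $\theta,\theta'$ be independent draws, without the conditioning. Put $Q=O^\top O'$ and $S=\|Q\|_{\rm F}^2\le m$. Then $2\Delta\langle\theta,\theta'\rangle=u\langle W,MW'\rangle$, where $M=Q\otimes Q\otimes I$ is a contraction with $\|M\|_{\rm F}^2=kS^2$.

Replacing the signs in $W$ and then in $W'$ by standard Gaussians can only increase the exponential moment. Therefore
$$\mathbb E\big[e^{2\Delta\langle\theta,\theta'\rangle}\mid Q\big]\le\det(I-u^2MM^\top)^{-1/2}\le e^{u^2kS^2}.\tag{7}$$

The matrix $Q$ has the law of the upper left $m\times m$ block of a Haar orthogonal $k\times k$ matrix. We compare it with a Gaussian matrix, as in Marcus and Pisier (1981). In the polar decomposition $G=H(G^\top G)^{1/2}$ of a standard Gaussian $k\times k$ matrix, the factors are independent and $H$ is Haar. Moreover $\mathbb E(G^\top G)^{1/2}=a_kI$ for a scalar $a_k$.

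Since $\mathbb E\operatorname{tr}G^\top G=k^2$ and $\mathbb E\operatorname{tr}(G^\top G)^2=k^2(2k+1)$, Hölder's inequality gives $a_k^2\ge k/3$. As $H=\mathbb E[G\mid H]/a_k$, Jensen's inequality yields
$$\mathbb Ee^{kS/12}\le\mathbb Ee^{\chi^2_{m^2}/4}\le e^{m^2}.$$
With $x_0=12m^2/k$, it follows that $\mathbb Ee^{k(S-x_0)_+/12}\le2$. We also have $S^2\le x_0^2+2m(S-x_0)_+$ and $2mu^2\le1/12$. Hence (7) gives
$$\mathbb Ee^{2\Delta\langle\theta,\theta'\rangle}\le2e^{u^2kx_0^2}\le2e^{m^3/(4k)} .\tag{8}$$
Drawing $\theta$ and $\theta'$ from $\pi$ multiplies this bound by at most 4.

**Step 3: Two close locations.** Let $P_j$ be the $\pi$-mixture with its change at $j$. Its density with respect to $F_R^{\otimes n}$ is
$$L_j=\int\prod_{i\le j}\{1+\theta(x_i,y_i,z_i)\}\,\pi(d\theta).$$
Put $\mathcal D_j=\mathbb E_{P_j}\log L_j\ge0$. The first $j$ observations have the same law under $P_j$ and $P_{j+h}$, and $L_j$ depends only on them. Thus
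$$\operatorname{KL}(P_{j+h},P_j)=\mathcal D_{j+h}-\mathcal D_j .$$
In particular, $\mathcal D_j$ is nondecreasing. By Jensen's inequality, the orthonormality of the monomials under $F_R$, and (8),
$$\mathcal D_{2\Delta}\le\log\mathbb E_{F_R^{\otimes n}}L_{2\Delta}^2=\log\mathbb E_{\pi\otimes\pi}(1+\langle\theta,\theta'\rangle)^{2\Delta}\le3+\frac{m^3}{4k}.$$

Let $J=\lceil12+m^3/k\rceil$, so that $J\le13+k^2\le\Delta$, and let $h=\lfloor\Delta/J\rfloor$. Among the $J$ successive increments of $\mathcal D$ over steps of length $h$, starting at $\Delta$, one is at most $1/4$. Lemma D.2 now gives
$$\mathfrak R(\mathcal P_\lambda)\ge\frac\Delta{4J}\ge\frac{c\,\Delta}{1+(\Delta\lambda^2)^6/D^7}\ge c\min\Big\{\Delta,\ \frac{D^7}{\Delta^5\lambda^{12}}\Big\}.$$
Together with the bound from Theorem 2, this proves (a). ∎

### C.2 Proof of Theorem 3(b)

Fix a law in $\mathcal P_\lambda$ and write $\lambda_*=\|\Theta\|_\diamond\ge\lambda$. Define the operator $\Gamma$ by
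$$\langle A,\Gamma A\rangle=\mathbb E_{F_L}\langle A,Y^{\otimes3}\rangle^2+\mathbb E_{F_R}\langle A,Y^{\otimes3}\rangle^2 .$$
We choose $c_1$ small and then $C_1$ large. This makes $N$ and $s/d^{7/6}$ as large as needed, and ensures $\tau\ge1$. Note also that $N\ge d^4/160$ and $d\sqrt\tau\le c_1s$.

**Step 1: The subspace search.** Put $\mathcal Z_j=\widehat\Theta_j-\Theta$. Then
$$\langle\widehat\Theta_2,\Pi_V\widehat\Theta_1\rangle-\|\Pi_V\Theta\|_{\rm F}^2=\langle\mathcal Z_1,\Pi_V\Theta\rangle+\langle\mathcal Z_2,\Pi_V\widehat\Theta_1\rangle .$$
Apply Lemma D.4 to the first pair of blocks with $T=\Theta$. Conditionally on these blocks, apply it to the second pair with $T=\widehat\Theta_1$. All four conclusions hold with probability at least $0.96$.

On this event $\|\mathcal Z_1\|_{\rm op}\le C\sqrt{d/N}$. So for $\dim V'\le2m$, (4) gives
$$\|\Pi_{V'}\widehat\Theta_1\|_{\rm F}\le\sqrt{2m}\,\lambda_*+Cm\sqrt{d/N}.$$
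Consequently, for all $V$ of dimension $m\le\tau$,
$$\frac{\big|\langle\widehat\Theta_2,\Pi_V\widehat\Theta_1\rangle-\|\Pi_V\Theta\|_{\rm F}^2\big|}m\le C\Big(\lambda_*\sqrt{\frac dN}+\frac{d\sqrt\tau}N\Big)\le C(\sqrt{c_1}+c_1)\lambda_*^2\le\frac{\lambda_*^2}4 .\tag{9}$$

**Step 2: The ridge term.** Apply (F5) to the $2N$ vectors $N^{-1/2}(\Gamma+\tau I)^{-1/2}Y_t^{\otimes3}$ of the first pair of blocks. Minkowski's inequality gives $\|\,|Y_t|\,\|_{L^q}\le C\sqrt{qd}$ for $q\ge2$. Hence the quantity $\delta^2$ in (F5) is at most
$$Cd^3(\log N)^4/N\le C(\log N)^4N^{-1/4},$$
which is small. With probability at least $0.99$,
$$\tfrac12(\Gamma+\tau I)\preceq\widehat\Gamma+\tau I\preceq\tfrac32(\Gamma+\tau I).\tag{10}$$
From now on, condition on the first two pairs of blocks and assume (9) and (10).

**Step 3: The signal retained by $\mathcal K$.** We claim that
$$r:=\langle\Theta,\mathcal K\Theta\rangle\ge c\lambda^2 .\tag{11}$$
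Let $V_*$ attain the maximum in (1), and let $m_*=\dim V_*$. If $m_*\le\tau$, then (9) shows that the first term of $\mathcal K$ contributes at least $\lambda_*^2/2$.

If $m_*>\tau$, put $A_*=\Pi_{V_*}\Theta$. By Cauchy–Schwarz, (10) and Proposition 1(c), the second term contributes at least
$$\frac{\langle A_*,\Theta\rangle^2}{\langle A_*,(\widehat\Gamma+\tau I)A_*\rangle}\ge\frac{\|A_*\|_{\rm F}^2}{C(m_*+\tau)}\ge c\lambda_*^2 .$$
Both terms of $\mathcal K$ are positive semidefinite, so (11) follows.

**Step 4: The noise passed by $\mathcal K$.** Put $\mathcal Q=\Gamma^{1/2}\mathcal K\Gamma^{1/2}$. Proposition 1(c) and (10) give $\mathcal Q\preceq CI$, and hence $\mathcal K\Gamma\mathcal K\preceq C\mathcal K$.

Let $Y,Y'$ be independent, each drawn from either regime. Conditioning on $Y'$ shows that $\|Y^\top P_VY'\|_{L^6}\le C\sqrt{\dim V}$. Summing over the four choices of regimes and using Hölder's inequality,
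$$\operatorname{tr}(\Gamma\Pi_V\Gamma\Pi_V)=\sum\mathbb E(Y^\top P_VY')^4(Y^\top Y')^2\le C(\dim V)^2d .$$
The case $V=\mathbb R^d$ gives $\operatorname{tr}\Gamma^2\le Cd^3$. Also, $\Gamma^{1/2}(\widehat\Gamma+\tau I)^{-1}\Gamma^{1/2}\preceq\Gamma/\tau$. Therefore
$$\operatorname{tr}\mathcal Q^2\le C\Big(d+\frac{d^3}{\tau^2}\Big)\le C\Big(d+\frac{d^7}{s^4}\Big).\tag{12}$$

**Step 5: The final scan.** The tensor $\widehat\Theta_3$ has mean $\Theta$ and covariance at most $\Gamma/N$. So for $A=\mathcal K\widehat\Theta_3$, the variable $\langle A,\Theta\rangle$ has mean $r$ and variance at most $Cr/N$. Moreover,
$$\mathbb E\langle A,\Gamma A\rangle\le Cr+\operatorname{tr}\mathcal Q^2/N .$$
Since $Nr\ge cs$ is large, the inequalities of Chebyshev and Markov give, with probability at least $0.98$,
$$\langle A,\Theta\rangle\ge r/2,\qquad v^2:=\langle A,\Gamma A\rangle\le C\big(r+\operatorname{tr}\mathcal Q^2/N\big).$$
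By (11) and (12),
$$\frac{v^2}{r^2}\le\frac C{\lambda^2}\Big(1+\frac{d^7}{s^5}\Big)\le C\rho,\qquad \frac{v^2}{Nr^2}\le C\Big(\frac1s+\frac{d^7}{s^6}\Big).$$

The last quantity is small. Given $A$, the estimate $\hat\mu$ has variance at most $v^2/(4N)$. It is therefore within $r/8$ of the midpoint of the two mean scores with probability at least $0.99$.

Condition on all four pairs of blocks. The remaining scores are independent, with variance at most $v^2$. After subtracting $\hat\mu$, their mean is at least $r/8$ up to $\eta$ and at most $-r/8$ afterwards. Lemma D.1 gives $|\hat\eta-\eta|\le C\rho$ with probability at least $0.9$. The total failure probability is below $1/4$. ∎

## D Auxiliary results

### D.1 Cited inequalities

**(F1)** (Luo et al., Theorem 7.) Under Assumption 1, with probability at least $1-n^{-5}$, every interval $I$ satisfies
$$\|\overline{\mathcal M}_I-\mathbb E\overline{\mathcal M}_I\|_{\rm op}\le C\Big\{\sqrt{\tfrac{D+\log n}{|I|}}+\tfrac{(D+\log n)^{3/2+1/\gamma}}{|I|}\Big\}.$$

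**(F2)** (Luo et al., Lemma E.8.) Suppose centered variables $\xi_i$ satisfy Assumption 1(B) and $\|\xi_i\|_{L^8}\le B$. Then $\|\max_{r\le m}|\sum_{i\le r}\xi_i|\|_{L^4}\le CB\sqrt m$. The mixing condition is preserved by time reversal.

**(F3)** (Luo et al., Proposition E.1.) Suppose $\xi_1,\dots,\xi_N$ are independent and centered, with $\|\xi_i\|_{L^q}\le Bq^{3/2}$ for all $q\ge1$. For $x\ge1$, with probability at least $1-e^{-x}$,
$$\Big|\sum_i\xi_i\Big|\le CB\{\sqrt{Nx}+(x+\log N)^{3/2}\}.$$

**(F4)** (Giné, Latała and Zinn, Proposition 3.1.) Let $\xi_i$ be independent centered vectors in a Euclidean space, and put $w^2=\sup_{|b|=1}\sum_i\mathbb E\langle b,\xi_i\rangle^2$. For $q\ge2$,
$$\Big\|\,\Big|\sum_i\xi_i\Big|\,\Big\|_{L^q}\le C\Big(\mathbb E\Big|\sum_i\xi_i\Big|+w\sqrt q+q\,\big\|\max_i|\xi_i|\big\|_{L^q}\Big).$$

**(F5)** (Rudelson's inequality, after symmetrization.) Let $\xi_i\in\mathbb R^k$, $k\ge2$, be independent with $\sum_i\mathbb E\xi_i\xi_i^\top\preceq I$. Put $\delta^2=(\log k)\,\mathbb E\max_i|\xi_i|^2$. Then
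$$\mathbb E\Big\|\sum_i(\xi_i\xi_i^\top-\mathbb E\xi_i\xi_i^\top)\Big\|_{\rm op}\le C(\delta+\delta^2).$$

**(F6)** Let $Z$ be centered and finitely supported, with $\|u^\top Z\|_{L^q}\le2\sigma\sqrt q$ for all unit $u$ and $q\ge1$. For some $c=c(\sigma)>0$, there is a coupling of $Z$ with a standard Gaussian vector $G$ such that $\mathbb E[G\mid Z]=cZ$ and each conditional law of $G$ given $Z$ is a 1-Lipschitz image of the standard Gaussian law.

This combines three results. By van Handel (Theorem 1.1), $cZ$ is dominated by $G/2$ in convex order. Hua, Song and Tudose (Proposition 3.3) then give a martingale coupling whose conditional laws have log-concave densities with respect to the Gaussian law. Caffarelli's contraction theorem applies to each of these laws.

### D.2 Scanning and testing

**Lemma D.1.** *Consider scores $z_t$ on a window containing $\eta$, with $\mathbb Ez_t\ge\delta$ for $t\le\eta$ and $\mathbb Ez_t\le-\delta$ for $t>\eta$. Suppose the centered partial sums $S_r$, taken from $\eta$ in either direction, satisfy $\mathbb E\max_{r\le m}S_r^2\le v^2m$. Then a maximizer $\hat\eta$ of $\sum_{i\le t}z_i$ satisfies*
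$$\mathbb P(|\hat\eta-\eta|>h)\le\frac{8v^2}{\delta^2h}.$$

For independent scores, Doob's inequality gives the hypothesis with $v^2=4\max_t\operatorname{Var}z_t$.

*Proof.* If $|\hat\eta-\eta|=r$, then $|S_r|\ge\delta r$ on the corresponding side. On each side, the range $2^jh<r\le2^{j+1}h$ contributes probability at most $2^{1-j}v^2/(\delta^2h)$. Sum over $j\ge0$. ∎

**Lemma D.2.** *Let $Q$ and $Q'$ be mixtures of laws in $\mathcal P$ with changes at $\eta$ and $\eta+h$, respectively. If $\operatorname{KL}(Q',Q)\le1/4$, then $\mathfrak R(\mathcal P)\ge h/2$.*

*Proof.* Otherwise some estimator gives disjoint events that have probability at least $3/4$ under $Q$ and $Q'$, respectively. The total variation distance is then at least $1/2$, contrary to Pinsker's inequality. ∎

### D.3 Bounds for cubic statistics

In this subsection $Y=(1,X^\top)^\top$, where $X$ satisfies Assumption 1(A).

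It is enough to treat finitely supported $Y$. To see this, replace $Y$ by its conditional expectations on an increasing sequence of finite $\sigma$-fields generating $\sigma(Y)$. These satisfy the same assumption and converge to $Y$ almost surely and in every $L^q$. The conclusions of Proposition 1(c) and Lemma D.4 are non-strict inequalities between continuous quantities, so they pass to the limit.

**Lemma D.3.** *If $Y$ is finitely supported, then*
$$Y^{\otimes3}=\Phi+\operatorname{sym}\Psi,\qquad \Psi=\mathbb E[U\otimes W\mid Y].$$
*Here $\Phi$ is a function of $Y$ with $\|\langle\Phi,A\rangle\|_{L^q}\le Cq^{3/2}\|A\|_{\rm F}$ for all $A$ and $q\ge1$. The random matrix $U$ is a symmetric contraction, and the random vector $W$ satisfies $\|u^\top W\|_{L^q}\le C\sqrt q\,|u|$.*

*Proof.* Apply (F6) to $Z=\zeta Y$, where $\zeta$ is an independent uniform sign. The first coordinate of $Z$ is $\zeta$, so $Z$ determines both $\zeta$ and $Y$.

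Realize $G=f_Z(B_1)$, where $B$ is an independent Brownian motion and each $f_z$ is 1-Lipschitz. The martingale $M_s=\mathbb E[G\mid Z,(B_r)_{r\le s}]$ starts at $cZ$. It satisfies $dM_s=H_s\,dB_s$, where $H_s$ is a heat-kernel average of the Jacobian of $f_Z$. In particular $\|H_s\|_{\rm op}\le1$. Itô's formula gives
$$\mathbb E[G^{\otimes3}\mid Z]=c^3Z^{\otimes3}+3\operatorname{sym}\int_0^1\mathbb E[H_sH_s^\top\otimes M_s\mid Z]\,ds .$$
Let $\mathrm{He}(G)=G^{\otimes3}-3\operatorname{sym}(I\otimes G)$ be the third Hermite tensor. Since $\mathbb E[G\mid Z]=\mathbb E[M_s\mid Z]$,
$$c^3Z^{\otimes3}=\mathbb E[\mathrm{He}(G)\mid Z]+3\operatorname{sym}\int_0^1\mathbb E[(I-H_sH_s^\top)\otimes M_s\mid Z]\,ds .$$
Multiply by $\zeta/c^3$ and condition on $Y$. With $s$ independent and uniform on $[0,1]$, take
$$\Phi=c^{-3}\,\mathbb E[\zeta\,\mathrm{He}(G)\mid Y],\qquad U=I-H_sH_s^\top,\qquad W=3c^{-3}\zeta M_s .$$
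We have $\|\langle\mathrm{He}(G),A\rangle\|_{L^2}\le\sqrt6\|A\|_{\rm F}$. Gaussian hypercontractivity and Jensen's inequality give the bound on $\Phi$. The bound on $W$ follows from Jensen's inequality, since $M_s$ is a conditional expectation of $G$. ∎

*Proof of Proposition 1(c).* Lemma D.3 bounds the contribution of $\Phi$. The quantity $\langle A,\operatorname{sym}(U\otimes W)\rangle$ is an average of three terms $\langle U,A[W]\rangle$, where the matrix $A[W]$ contracts one index of $A$ with $W$.

At least one of the first two indices of $A$ is left uncontracted, so $A[W]$ has rank at most $\dim V$. Since $U$ is a contraction,
$$|\langle U,A[W]\rangle|\le\sqrt{\dim V}\,\|A[W]\|_{\rm F}.$$
Minkowski's inequality, applied to the sum of squared entries, gives $\big\|\,\|A[W]\|_{\rm F}\big\|_{L^q}\le C\sqrt q\,\|A\|_{\rm F}$. Conditioning on $Y$ does not increase $L^q$ norms. ∎

**Lemma D.4.** *Let $\mathcal Z$ be the average of $N\ge d^4/160$ independent copies of $Y^{\otimes3}-\mathbb EY^{\otimes3}$, and fix a tensor $T$. With probability at least $0.99$, we have $\|\mathcal Z\|_{\rm op}\le C\sqrt{d/N}$ and, for all $m\le d$ and all $V$ of dimension $m$,*
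$$|\langle\mathcal Z,\Pi_VT\rangle|\le C\sqrt{\frac{md}N}\,\max_{\dim V'\le2m}\|\Pi_{V'}T\|_{\rm F}.$$

*Proof.* For $1\le x\le Cd^2$, the bound in (F3) is at most $CB\sqrt{Nx}$. The operator-norm bound follows by taking $x=Cd$ and a union bound over triples from a $1/6$-net of the sphere.

For the second bound, use Lemma D.3 to write $\mathcal Z=\mathcal Z_\Phi+\operatorname{sym}\mathcal Z_\Psi$, where $\mathcal Z_\Phi$ and $\mathcal Z_\Psi$ are the centered averages of $\Phi$ and $\Psi$.

**Step 1: The term $\mathcal Z_\Phi$.** For $d\times m$ contractions $R_1,\dots,R_4$, put
$$A(R)=(R_1R_2^\top\otimes R_3R_4^\top\otimes I)\,T .$$
This family contains $\Pi_VT$ for every $V$ of dimension $m$. Moreover $\|A(R)\|_{\rm F}\le\|\Pi_{V'}T\|_{\rm F}$, where $V'$ is the sum of the ranges of $R_2$ and $R_4$.

The map $R\mapsto\langle\mathcal Z_\Phi,A(R)\rangle$ is linear in each of its four arguments. Its supremum in absolute value is therefore at most twice its maximum over four $1/8$-nets in operator norm, each of size at most $17^{md}$. Apply (F3) with $x=Cmd$, and take a union bound over the nets and over $m$. This gives the required bound for $\mathcal Z_\Phi$ with probability at least $0.999$.

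**Step 2: The term $\mathcal Z_\Psi$.** The tensor $\mathcal Z_\Psi$ is symmetric in its first two indices. In each of the three rearrangements that make up $\operatorname{sym}\mathcal Z_\Psi$, the operator $\Pi_V$ projects at least one of those two indices. Hence
$$\|\Pi_V\operatorname{sym}\mathcal Z_\Psi\|_{\rm F}\le\sqrt m\,\sup_{|u|=1}\|\mathcal Z_\Psi(u,\cdot,\cdot)\|_{\rm F}.\tag{13}$$
Fix a unit vector $u$, and put $\xi=\Psi(u,\cdot,\cdot)=\mathbb E[Uu\otimes W\mid Y]$. For $q\ge2$ and any matrix $B$,
$$\big\|\,\|\xi\|_{\rm F}\big\|_{L^q}\le C\sqrt{qd},\qquad \mathbb E\langle B,\xi\rangle^2\le\mathbb E|BW|^2\le C\|B\|_{\rm F}^2 .$$
By (F4) with $q=d$,
$$\big\|\,\|\mathcal Z_\Psi(u,\cdot,\cdot)\|_{\rm F}\big\|_{L^d}\le\frac CN\Big(\sqrt{Nd}+d\sqrt{d(d+\log N)}\Big)\le C\sqrt{\frac dN}.$$
A $1/2$-net of the sphere has at most $5^d$ points. So the supremum in (13) has $L^d$ norm at most $C\sqrt{d/N}$. Markov's inequality and Cauchy–Schwarz now give
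$$|\langle\operatorname{sym}\mathcal Z_\Psi,\Pi_VT\rangle|\le C\sqrt{md/N}\,\|\Pi_VT\|_{\rm F}$$
for all $V$ simultaneously, with probability at least $0.999$. ∎
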